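# Sample Complexity of Bidder Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to tune the bidder weights of an affine maximizer auction, and whether the answer depends on the number of items for sale. Suppose there are $n$ bidders and $m$ items, and no weight may exceed $R$ times another. For $R\ge2$ and $n,m$ above small constants, we prove that learning $\epsilon$-optimal weights takes
$$\Theta\!\left(\frac{n\cdot\min\{m,\ \log(R\min\{n,m\})\}}{\epsilon^2}\right)$$
samples. Uniform convergence takes $\Theta(nm/\epsilon^2)$ samples for every $R\geq2$ and $n\ge3$, but only $O(1/\epsilon^2)$ for two bidders. The gap between learning and uniform convergence affects the choice of algorithm. With three bidders and $R=2$, empirical profit maximization needs $\Omega(m)$ samples, while the same algorithm followed by a small step toward the VCG auction needs $O(1/\epsilon^2)$. This step also applies to auctions with boosts and reserve prices, where it improves several known bounds. When the weights are unrestricted, the dependence on $m$ is unavoidable, even if the bidders are submodular and the learner may return any truthful mechanism.

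## 1 Introduction

A seller who believes that some bidders are stronger than others can multiply each bidder's bids by a weight before running the Vickrey-Clarke-Groves (VCG) auction. This is among the simplest ways to tune a combinatorial auction, since it has one parameter per bidder however many items are sold. In sample-based mechanism design, the seller chooses the weights from a sample of valuation profiles.

Balcan, Sandholm, and Vitercik arranged affine maximizer auctions (AMAs) in hierarchies, according to the set $\mathcal O$ of allocations that may receive an additive boost [Balcan et al., 2017]. Their bounds contain an asymmetry. When all weights equal 1, the bound does not involve the number of items. Once the weights are free, each parameter is charged $m\log n$, even if $\mathcal O$ is empty. We ask whether this charge is real.

> *Does it take more data to choose $n$ bidder weights when more items are for sale?*

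We answer this question up to constant factors. Write $s=\min\{n,m\}$, and let $R$ be the largest permitted ratio between two weights.

For uniform convergence, each weight costs $\Theta(m)$ as soon as there are three bidders, even when $R=2$. With two bidders, the number of items is irrelevant.

For learning, each weight costs $\Theta(\min\{m,\log(sR)\})$. The bound $\log(sR)$ is achieved by taking any auction that does nearly best on the sample and moving its parameters slightly toward those of VCG. We call this step a *nudge*. Without it, the empirically best auction can lose a constant amount of profit until the sample has size $\Omega(m)$. Table 1 summarizes our results.

| Class and goal | Balcan et al. [2017] | This paper |
|---|---|---|
| Weights only, uniform convergence, $n\ge3$ | $O(nm\log n)$ | $\Theta(nm)$ (Theorem 4.2) |
| Weights only, uniform convergence, $n=2$ | $O(m)$ | $O(1)$ (Theorem 4.5) |
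| Weights only, learning | $O(nm\log n)$ | $\Theta(n\min\{m,\log(sR)\})$ (Theorem 6.1) |
| $\mathcal O$-boosted AMAs with $d$ parameters, uniform convergence | $O(dm\log n+d\log d)$ | $O(nm+d\log d)$ (Corollary 4.4) |
| Mixed bundling with reserves, parameters at most $B$, learning | $O(m^2+m\log n)$ | $O(m\log(mB))$ (Corollary 5.4) |

*Table 1: An entry $D$ stands for $(D+\log(1/\delta))/\epsilon^2$ samples, when welfare is at most 1.*

**Key challenges.** As the weights vary, the allocation can change exponentially many times, and profit can jump at each change. Counting one hyperplane for each pair of allocations overstates this complexity, so we count the executions of a shallow dynamic program instead. To go below the cost of uniform convergence, we must also control the direction of the jumps. They all come from the welfare of the chosen allocation, and moving toward VCG can only raise that welfare. Finally, a lower bound for learning must control the profit of every weight vector. We construct markets in which one weight stores many bits and the bidders' payments reveal any chosen one of them.

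## 2 Related literature

Affine maximizers go back to Roberts [1979], and Sandholm and Likhodedov [2015] optimized them over samples. Balcan et al. [2016] proved exponential upper and lower bounds on uniform convergence for the full class. The work closest to ours is Balcan et al. [2017], whose Theorem 4.12 gives the first four earlier bounds in Table 1. Its journal version notes that profit is not piecewise linear in the weights and passes to a larger parameter space [Balcan et al., 2023]. We handle the ratios of weights directly.

Balcan et al. [2021] study agent weights for the welfare of neutral affine maximizers, and prove a pseudo-dimension lower bound linear in the number of agents. Morgenstern and Roughgarden [2016] bound the pseudo-dimension of pricing mechanisms. Sundar et al. [2026] show that the pseudo-dimension of a single uniform price grows logarithmically with the number of bidders. We know of no earlier lower bound for bidder weights that grows with the number of items.

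Our nudge is a multi-bidder analogue of the discounting argument for price menus that is usually credited to Nisan [Balcan et al., 2008, Chawla et al., 2007]. Dughmi et al. [2014] and Balcan and Beyhaghi [2023] use such arguments to learn menus for one buyer. Duan et al. [2024] split the revenue of an affine maximizer into a continuous part and a piecewise constant part for the purpose of optimization. We use the same split.

Gaps between learning and empirical optimization are known in stochastic convex optimization [Shalev-Shwartz et al., 2010, Feldman, 2016]. Theorem 5.5 borrows their idea of a direction that the sample happens to miss. Our counting argument combines three earlier ideas: the halving used for parametric shortest paths [Gusfield, 1980], layer-by-layer counting of cells [Bartlett et al., 1998], and the determination of a cell of a tropical arrangement by its coarse type [Dochtermann et al., 2012]. Lemma 5.3 is a one-sided version of localized chaining (see Massart and Nédélec [2006]).

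## 3 Preliminaries, notation, and the auction classes

There is one unit of each of $m$ items and no production cost. Each bidder $j\in[n]$ has a monotone valuation $v_j$ with $v_j(\emptyset)=0$. For an allocation $Q$, we write $v_j(Q)$ for her value for her bundle, and $SW(Q)=\sum_jv_j(Q)$ for the welfare.

Profiles $\mathbf v$ are drawn from an unknown distribution, which may correlate the bidders. We normalize so that $SW(Q)\le1$ always. Logarithms are base 2, and $\mathrm{bit}_j(k)$ is the $j$th binary digit of $k$. When we specify a bidder by a list of bids on bundles, her value for a set is her largest bid on a bundle that it contains, or 0 if there is none.

### 3.1 Mechanism classes

An AMA $A=(w,\lambda)$ has weights $w_j>0$ and boosts $\lambda(Q)\ge0$. Define
$$f_A(Q)=\sum_jw_jv_j(Q)+\lambda(Q),\qquad W=\max_Qf_A(Q),\qquad W_{-j}=\max_Q\{f_A(Q)-w_jv_j(Q)\}.$$
The auction selects a maximizer $Q^*$ of $f_A$. Ties go to the allocation whose vector of item owners is lexicographically first, where an unsold item has owner 0. Bidder $j$ pays $v_j(Q^*)-u_j$, where $u_j=(W-W_{-j})/w_j$. Hence
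$$\mathrm{profit}_A(\mathbf v)=SW(Q^*)-\sum_ju_j.\tag{1}$$
We have $0\le u_j\le v_j(Q^*)$. Therefore profit lies in $[0,1]$, only winners pay, and at most $s$ of the $u_j$ are nonzero.

**Weighted VCG auctions.** For $R\in[1,\infty]$, the class $\mathcal W_R$ consists of the AMAs with $\lambda=0$ and $\max_jw_j\le R\min_jw_j$. Rescaling all weights does not change such an auction.

**$\mathcal O$-boosted AMAs.** The weights are arbitrary, and $\lambda$ vanishes outside a fixed set $\mathcal O$ of allocations.

**Box classes.** The weights either range over $[1,R]^n$ with $R<\infty$, or are all fixed at $R=1$. The boosts are $\lambda=\sum_l\theta_l\phi_l$ with each $\theta_l\in[0,1]$. Here the $\phi_l$ are fixed nonnegative functions with $\sum_l\phi_l(Q)\le\Lambda$ for all $Q$. The *dimension* of the class is its number of free parameters, and its *range* is $\Gamma=R+\Lambda$.

### 3.2 Learning theory background

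Let $\mathrm{OPT}$ be the supremum of expected profit over a class. The *sample complexity of learning* the class is the least $N$ for which some algorithm, given $N$ samples from any distribution, returns with probability at least $1-\delta$ a member of the class with expected profit at least $\mathrm{OPT}-\epsilon$.

A set of profiles is *shattered* if each profile can be given a target so that the profits of the class realize every above/below pattern. The *pseudo-dimension* $\mathrm{Pdim}$ is the largest size of a shattered set. We use three known results.

**Theorem 3.1** ([Li et al., 2001]). *For a class of $[0,1]$-valued functions of pseudo-dimension at most $d$, with probability at least $1-\delta$, every sample average is within $O(\sqrt{(d+\log(1/\delta))/N})$ of its expectation.*

**Theorem 3.2** ([Warren, 1968, Goldberg and Jerrum, 1995]). *If $M\ge d$ and $\Delta\ge1$, then $M$ polynomials of degree at most $\Delta$ in $d$ real variables realize at most $(8e\Delta M/d)^d$ sign vectors in $\{-,0,+\}^M$.*

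**Theorem 3.3** ([Anthony and Bartlett, 1999, Theorem 5.2]). *Let $X$ be a nonempty finite set, and let $\epsilon,\delta$ be at most a small absolute constant. Suppose that, for every distribution on $X\times\{0,1\}$, an algorithm returns with probability at least $1-\delta$ a classifier $h:X\to\{0,1\}$ whose accuracy $\Pr[h(x)=y]$ is within $\epsilon$ of the best possible. Then it uses $\Omega((|X|+\log(1/\delta))/\epsilon^2)$ samples.*

## 4 Generalization guarantees

The following example shows how the weights of two bidders can select one of exponentially many ways to divide the items.

**Example 4.1.** Let $m\ge2$, $b=\lfloor m/2\rfloor$, and $M=2^b$. Choose distinct $b$-element sets $S_0,\dots,S_{M-1}\subseteq[m]$ and distinct angles $\varphi_0,\dots,\varphi_{M-1}\in[40^\circ,50^\circ]$. A pair of bidders *offers deal $k$* if the first bids $\frac25\cos\varphi_k$ on $S_k$ and the second bids $\frac25\sin\varphi_k$ on its complement. The first bidder's bundle in one deal intersects the second bidder's bundle in any other. So whichever deals the pair offers, its welfare is at most $\frac25\sqrt2<0.57$.

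Give the pair the weights $w^{(k)}=\frac52(\cos\varphi_k,\sin\varphi_k)\in[1.6,2]^2$. Deal $l$ then has weighted value $\cos(\varphi_k-\varphi_l)>0.98$. Fix a number $V$ with
$$\max_{k\ne l}\cos(\varphi_k-\varphi_l)<V<1.$$
Let a third bidder, the *buyer*, have weight 1 and bid $V$ on the grand bundle. If deal $k$ is offered, the buyer loses and profit is below $0.57$. If deal $k$ is not offered but some other deal is, the buyer wins and pays more than $0.98$.

Up to a constant factor, this is the worst case.

**Theorem 4.2.** *For all $n$ and $m$, $\mathrm{Pdim}(\mathcal W_\infty)=O(nm)$. If $n\ge3$ and $m\ge4$, then $\mathrm{Pdim}(\mathcal W_2)=\Omega(nm)$. In that case there is also a distribution under which the largest difference between average and expected profit over $\mathcal W_2$ has expectation $\Omega(\min\{1,\sqrt{nm/N}\})$.*

*Proof.* Suppose that $N=zn$ profiles are shattered, with $z\ge1$. Fix one of the patterns counted in Lemma 4.3 below. On each profile, profit is then a sum of at most $m$ terms, each a fixed linear function of $w$ divided by a winner's weight. Clearing denominators turns the comparison with the target into the sign of a polynomial of degree at most $m$. Theorem 3.2 gives
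$$2^{zn}\le\left(2^{O(m)}z^{\log m+2}\right)^n(8emz)^n.$$
Thus $z\le O(m)+(\log m+3)\log z$, and so $z=O(m)$.

For the lower bound, take one buyer and $\lfloor(n-1)/2\rfloor$ disjoint pairs as in Example 4.1. In profile $(i,j)$, where $j\in[b]$, the buyer bids $V$ and pair $i$ offers the deals $k$ with $\mathrm{bit}_j(k)=0$. Everyone else has value zero. If pair $i$ has weights $w^{(k_i)}$, then profit is above $0.98$ when $\mathrm{bit}_j(k_i)=1$ and below $0.57$ otherwise. These $D=\lfloor(n-1)/2\rfloor b\ge2$ profiles are therefore shattered.

Let $P$ be uniform on these profiles, and let $P_N$ be the empirical distribution. Consider an auction that earns high profit exactly where $P_N>P$, and one with the opposite pattern. Their estimation errors differ by at least $0.4\|P_N-P\|_1$. The mean absolute deviation of a binomial gives $\mathbb E\|P_N-P\|_1=\Omega(\min\{1,\sqrt{D/N}\})$. ∎

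For a weighted VCG auction, let $Q^{-j}$ be the best allocation that gives bidder $j$ nothing. Here and in the next proof, "best" refers to weighted welfare with our tie-breaking rule.

**Lemma 4.3.** *Fix $N=zn$ profiles, with $z\ge1$. As $w$ varies, the allocations $Q^*,Q^{-1},\dots,Q^{-n}$ on these profiles form at most $(2^{O(m)}z^{\log m+2})^n$ joint patterns.*

*Proof.* **Shortlists.** For each profile and nonempty bundle $S$, order the bidders who have $v_j(S)>0$ by decreasing $w_jv_j(S)$, with ties in favor of smaller indices. The shortlist $T(S)$ consists of the first $m+1$ of them, or all of them if there are fewer. Its size does not depend on $w$. Let $c_j$ be the number of shortlists, over all profiles and bundles, that contain $j$.

We claim that $c$ determines all the shortlists. Suppose that $w$ and $w'$ give the same $c$ but different shortlists. If $j$ leaves a shortlist and $j'$ enters it, their order has reversed, so $w'_{j'}/w_{j'}>w'_j/w_j$. Among the bidders who enter or leave some shortlist, take $j$ with the largest ratio $w'_j/w_j$. Since $c_j$ is unchanged, she leaves some shortlist. A bidder who enters that shortlist has a larger ratio, a contradiction.

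Since $\sum_jc_j\le(m+1)2^mN$, the number of systems of shortlists is at most
$$\binom{(m+1)2^mN+n}{n}\le(2^{O(m)}z)^n.$$

Fix one system. Call an allocation *admissible* if every winner is on the shortlist of her bundle. We claim that $Q^*$ and every $Q^{-j}$ are admissible. By the tie-breaking rule, each winner has positive value. If a winner is not on her bundle's shortlist, then that list has $m+1$ members. At most $m-1$ of them are winners, and at most one is the excluded bidder. Handing the bundle to a remaining member gives a better allocation, a contradiction.

**Subproblems.** Fix a profile. A subproblem $(S,I,x)$ consists of a set $S$ of items, an interval $I\subseteq[n]$, and possibly an excluded bidder $x$. Its solution is the best admissible allocation of items from $S$ to bidders in $I\setminus\{x\}$. The allocations in the lemma solve subproblems with $S=[m]$.

Let $J(S)$ be the union of the shortlists of the nonempty subsets of $S$. For a given $S$, the solution depends only on $(I\setminus\{x\})\cap J(S)$. So the number of distinct subproblems on $S$ is at most
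$$(|J(S)|+1)^3\le((m+2)2^{|S|})^3.$$

Suppose that a solution is nonempty, and list its winners by index. There is a winner $j$, with bundle $S_0$, such that the sets $S_1$ and $S_2$ held by the earlier and later winners each have size at most $|S|/2$. On $S_1$, the solution agrees with the solution of $(S_1,I\cap[1,j-1],x)$. Otherwise, substituting the latter would raise the weighted welfare, or preserve it and give a lexicographically earlier allocation. The same holds on $S_2$ with the interval $I\cap[j+1,n]$.

Once these smaller solutions are known, the solution is therefore the best of at most $(m+2)4^{|S|}$ known candidates. They are the empty allocation and one candidate for each choice of disjoint $S_0,S_1,S_2\subseteq S$ and eligible $j\in T(S_0)$.

**Rounds.** For $\rho=\lfloor\log m\rfloor,\dots,1,0$ in turn, put $\sigma=m2^{-\rho}$ and solve all subproblems with $\sigma/2<|S|\le\sigma$. Given the results of the earlier rounds, this round is determined by the signs of fixed linear functions of $w$, one for each pair of candidates. Their number per profile is at most
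$$h_\rho=(em/\sigma)^\sigma\cdot((m+2)2^\sigma)^3\cdot((m+2)4^\sigma)^2.$$
By Theorem 3.2, the round has at most $(8ezh_\rho)^n$ results. Finally,
$$\log h_\rho\le m2^{-\rho}(\rho+9)+5\log(m+2),$$
so $\sum_\rho\log(8eh_\rho)=O(m)$. Multiplying the counts for the shortlists and the rounds proves the lemma. ∎

The lemma also shows that boosts do not inherit the cost of the weights.

**Corollary 4.4.** *The class of $\mathcal O$-boosted AMAs has pseudo-dimension $O(nm+d\log d)$, where $d=n+|\mathcal O|$.*

*Proof.* Suppose that $N\ge d$ profiles are shattered, and fix the unboosted pattern of Lemma 4.3. Since boosts are nonnegative, the selected allocation is either the unboosted $Q^*$ or a member of $\mathcal O$. Likewise, $W_{-j}$ is attained at the unboosted $Q^{-j}$ or in $\mathcal O$. These choices are determined by $(n+1)(|\mathcal O|+1)^2$ linear comparisons per profile. Once they are fixed, the comparison with each target is a polynomial inequality of degree at most $n$. Two applications of Theorem 3.2 give
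$$N\le O(nm)+n(\log m+2)\log(N/n)+O(d\log(dN)).$$
One of the three terms is at least $N/3$, and each case implies the bound. ∎

The third bidder in Example 4.1 is essential.

**Theorem 4.5.** *If $n=2$, then with probability at least $1-\delta$, average and expected profit differ by $O(\sqrt{\log(2/\delta)/N})$ throughout $\mathcal W_\infty$.*

*Proof.* Put $\rho=w_1/w_2$. Adding the optimality inequalities at two values of $\rho$ shows that $v_1(Q^*)$ is nondecreasing in $\rho$. So is
$$u_1=\max_Q\{v_1(Q)-(v_2([m])-v_2(Q))/\rho\}.$$
Symmetrically, $v_2(Q^*)$ and $u_2$ are nonincreasing. Each of the four terms in (1) thus ranges over a family of $[0,1]$-valued functions of $\mathbf v$ that is totally ordered pointwise. Such a family cannot shatter two points. Apply Theorem 3.1 to each family. ∎

## 5 Nudged profit maximization

Theorem 4.2 limits every analysis that estimates the profit of all auctions at once. We now show that a learner can do much better. For $A=(w,\lambda)$ and $t\in(0,1)$, define the nudged auction
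$$A^t=\big((1-t)w+t\mathbf 1,\ (1-t)\lambda\big).$$
It maximizes $(1-t)f_A+t\,SW$. Every box class is closed under nudging.

**Theorem 5.1.** *Consider a box class of dimension $d$ and range $\Gamma$. For $\epsilon,\delta\in(0,1/2)$, put $K=\lceil\log(1/\epsilon)\rceil$ and $t=2^{-K}/(8s\Gamma)$. Suppose that*
$$N\ge C\,\frac{d\log(2s\Gamma)+\log(1/\delta)}{\epsilon^2},$$
*where $C$ is an absolute constant. Let $\hat A$ be any member of the class whose average profit is within $\epsilon$ of the supremum over the class. With probability at least $1-2\delta$, the auction $(\hat A^t)^t$ has expected profit at least $\mathrm{OPT}-11\epsilon$.*

*Proof.* Let $L=8s\Gamma$, and define
$$\mathrm{dist}(A,A')=\max_j|w_j-w'_j|+\max_Q|\lambda(Q)-\lambda'(Q)|.$$
For $k\ge0$, put $t_k=2^{-k}/L$. Some grid of at most $(3\Gamma/t_k^2)^d$ members of the class comes within distance $t_k^2$ of every member. Let $\mathcal F_k$ consist of the profit functions of these grid auctions after nudging by $t_k$. Then $\ln|\mathcal F_k|\le(k+1)\cdot3d\ln L$. By Lemma 5.2 below, these sets satisfy the hypothesis of Lemma 5.3.

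Let $A'$ be a point of the $K$th grid within distance $t^2$ of $\hat A$, and let $g\in\mathcal F_K$ be the profit function of $(A')^t$. The auctions $(A')^t$ and $\hat A^t$ are also within distance $t^2$. Two applications of Lemma 5.2 show that, on every profile,
$$\mathrm{profit}_{\hat A}-\epsilon\ \le\ g\ \le\ \mathrm{profit}_{(\hat A^t)^t}+\epsilon.\tag{2}$$

By Hoeffding's inequality, with probability at least $1-\delta$, a fixed $\epsilon$-optimal auction has average profit at least $\mathrm{OPT}-2\epsilon$. The average of $g$ is then at least $\mathrm{OPT}-4\epsilon$. Write $r=\mathrm{OPT}-\mathbb Eg$. By Lemma 5.3, with probability at least $1-\delta$, the average of $g$ is at most $\mathrm{OPT}-r/2+\epsilon$. Hence $r\le10\epsilon$, and (2) completes the proof. ∎

**Lemma 5.2.** *Let $A$ and $A'$ belong to a box class of range $\Gamma$, with $\mathrm{dist}(A,A')\le t^2$. On every profile,*
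$$\mathrm{profit}_{(A')^t}\ge\mathrm{profit}_A-8s\Gamma t.$$

*Proof.* We treat the two parts of (1) separately. Let $A$ select $Q$, and let $(A')^t$ select $Q'$. Since welfare is at most 1, we have $|f_A-f_{A'}|\le t^2$, and hence $f_{A'}(Q')\le f_{A'}(Q)+2t^2$. The optimality of $Q'$ gives
$$(1-t)f_{A'}(Q')+t\,SW(Q')\ge(1-t)f_{A'}(Q)+t\,SW(Q).$$
Together these imply $SW(Q')\ge SW(Q)-2t$.

Next, take any two members of the class at distance $\eta$. Their values of $W$ differ by at most $\eta$, as do their values of each $W_{-j}$. Weights are at least 1 and $u_j\le1$, so their values of $u_j$ differ by at most $3\eta$. At most $2s$ bidders have $u_j\neq0$ in either auction. The sums $\sum_ju_j$ therefore differ by at most $6s\eta$.

Finally, $\mathrm{dist}(A,(A')^t)\le t^2+t(\Gamma-1)\le t\Gamma$. The total loss is at most $2t+6s\Gamma t\le8s\Gamma t$. ∎

**Lemma 5.3.** *Let $\mathcal F$ be a class of $[0,1]$-valued functions with subsets $\mathcal F_0,\mathcal F_1,\dots$ such that $\ln|\mathcal F_k|\le(k+1)\ell_0$. Suppose that for every $f\in\mathcal F$ and every $k$, some member of $\mathcal F_k$ is pointwise at least $f-2^{-k}$. Write $r(f)=\sup_{f'\in\mathcal F}\mathbb Ef'-\mathbb Ef$. Let $\epsilon,\delta\in(0,1/2)$, $K=\lceil\log(1/\epsilon)\rceil$, and $\ell=\ell_0+\ln(2/\delta)$.*

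*If $N\ge C\ell/\epsilon^2$ for a large enough absolute constant $C$, then with probability at least $1-\delta$, every $f\in\mathcal F_K$ has sample average at most $\mathbb Ef+r(f)/2+\epsilon$.*

*Proof.* For each $k\geq1$ and $f\in\mathcal F_k$, fix a parent in $\mathcal F_{k-1}$ that is pointwise at least $f-2^{1-k}$. Starting from $f=f_K$, follow parents to obtain $f_{K-1},\dots,f_0$. With $r=r(f)$, we have $r(f_k)\le r+2^{1-k}$.

Put $g_0=f_0$ and $g_k=f_k-f_{k-1}$. For $k\ge1$, we have $g_k\le2^{1-k}$ pointwise and $\mathbb Eg_k\ge-r(f_k)$. Therefore
$$\mathbb Eg_k^2\le\mathbb E|g_k|=2\,\mathbb E\max\{g_k,0\}-\mathbb Eg_k\le r+6\cdot2^{-k}.$$
The resulting bound is trivial for $k=0$.

The function $g_k$ is determined by $f_k$. Apply Bernstein's inequality to every possible $g_k$, with failure probability $e^{-(k+1)\ell}$. The total failure probability is at most $\sum_k(\delta/2)^{k+1}\le\delta$. Outside this event, the average of each $g_k$ exceeds its mean by at most
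$$\sqrt{2(k+1)\ell\,\mathbb Eg_k^2/N}+2(k+1)\ell/N.$$
Summing over $k\le K$, the average of $f$ exceeds its mean by at most
$$\sqrt{\frac{2r(K+1)^3\ell}{N}}+O\!\left(\sqrt{\frac\ell N}\right)+\frac{2(K+1)^2\ell}{N}\ \le\ \frac r2+O\!\left(\sqrt{\frac\ell N}\right)+\frac{3(K+1)^3\ell}{N}.$$
Since $(K+1)^3\epsilon=O(1)$, this is at most $r/2+\epsilon$. ∎

We now apply Theorem 5.1 to several classes from Balcan et al. [2017]. Unlike the bounds in that paper, these bounds concern a particular learner and are stated on the scale of welfare rather than profit.

**Corollary 5.4.** *Let $B,R\geq2$ be finite. Each of the following classes can be learned from $O((D+\log(1/\delta))/\epsilon^2)$ samples.*

1. *The class $\mathcal W_R$, with $D=n\log(sR)$.*
2. *The $\mathcal O$-boosted AMAs with weights in $[1,R]$ and boosts in $[0,B]$, with $D=(n+|\mathcal O|)\log(s(R+B))$.*
3. *The mixed bundling auctions whose item reserves and grand-bundle boost lie in $[0,B]$, with $D=m\log(mB)$.*

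*Proof.* The first two are box classes with $\Lambda=0$ and $\Lambda=B$. In the third, all weights are 1. The boost is the sum of the reserves of the unsold items, plus one more parameter if a bidder receives the grand bundle. This is a box class with $d=m+1$ and $\Lambda\le(m+1)B$. ∎

The nudge cannot be omitted. By Theorem 5.1, the class in the next theorem can be learned to constant accuracy from a constant number of samples.

**Theorem 5.5.** *Let $n=3$. There is a distribution such that, for $2\le N\le\lfloor m/2\rfloor-2$, the following holds with probability at least $2/3$. Average profit attains its maximum over $\mathcal W_2$, and every maximizer has expected profit below $\mathrm{OPT}-0.06$.*

*Proof.* Use Example 4.1 with the buyer as bidder 1, so that she wins ties. With probability $1/2$, the profile is *plain*: all deals are offered and the buyer bids 1. Otherwise the profile is a *test*: all deals are offered, the buyer bids $V$, and each deal independently is *shrunk* with probability $1/2$. Shrinking a deal multiplies both of its bids by $V$.

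Normalize the buyer's weight to 1. If the pair has weights $Vw^{(0)}$, the buyer always wins and pays at least $V^2$. Thus $\mathrm{OPT}>0.96$.

With probability at least $1-2^{-N}-(1-2^{-N})^M\ge\frac34-e^{-4}>\frac23$, the sample contains a plain profile and some deal $k$ is shrunk in all its tests. The weights $w^{(k)}$ then earn 1 on the plain profiles and $V$ on the tests. This is the full welfare of every sampled profile.

Every empirical maximizer must therefore earn 1 on the plain profile, so it gives some unshrunk deal weighted value 1. With probability $1/4$, a fresh profile is a test in which this deal is not shrunk, and then the buyer loses. Expected profit is at most $\frac34+\frac{0.57}4<0.9$. ∎

## 6 Matching lower bounds

We now show that the better of Theorem 4.2 and Corollary 5.4 is optimal.

**Theorem 6.1.** *Let $n\ge7$, $m\ge28$, and $R\in[2,\infty]$. For $\epsilon,\delta$ at most a small absolute constant, the sample complexity of learning $\mathcal W_R$ is*
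$$\Theta\!\left(\frac{n\min\{m,\log(sR)\}+\log(1/\delta)}{\epsilon^2}\right).$$

*Proof.* The upper bound follows from Theorems 3.1 and 4.2 and Corollary 5.4. For the lower bound, set
$$r=\lfloor n/7\rfloor,\qquad q_0=\min\{r,\lfloor m/4\rfloor\},\qquad b=\min\{\lfloor m/8\rfloor,\lfloor\log_4(2q_0R)\rfloor\},$$
$$M=2^b,\qquad q=\max\{1,\lceil M^2/(2R)\rceil\},\qquad V=1/768.$$
Then $b\ge1$, $b=\Omega(\min\{m,\log(sR)\})$, and $q\le q_0$.

We map each labeled example $((i,j),y)\in([r]\times[b])\times\{0,1\}$ to a profile so that two properties hold.

* **(a)** Every weight vector $w$ determines a classifier $h_w$ such that profit is at most $\frac12+V\,\mathbf 1[h_w(i,j)=y]$ on every example.
* **(b)** For every classifier $h$, there is a sequence of auctions in $\mathcal W_R$ whose profit tends to $\frac12+V\,\mathbf 1[h(i,j)=y]$ on every example.

Given these properties, an $\epsilon$-optimal weight vector yields an $(\epsilon/V)$-optimal classifier. Theorem 3.3 with $|X|=rb$ then finishes the proof.

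**The market.** There are $r$ pairs of *selectors*, one pair of *anchors*, and one pair of *fillers*. We call all of these bidders *setters*. The two members of a pair always have the same valuation. There are also $q$ *payers*. Each payer has her own special item and bids $V/q$ on it.

The remaining items are one token for each of the three setter roles and two blocks $E_1,E_2$, each a copy of $[2b+2]$. The market thus uses $2r+4+q\le n$ bidders and $4b+7+q\le m$ items.

For $\tau=0,\dots,2M-1$, choose distinct $(b+1)$-element sets $S_\tau\subseteq[2b+2]$, with copies $S_\tau^1\subseteq E_1$ and $S_\tau^2\subseteq E_2$. Put $z_\tau=\tau/(2M)$. *Deal $\tau$* consists of three bids.

| Role | Bundle, in addition to the role's token | Bid |
|---|---|---|
| Selector | $S_\tau^1$ | $(4+z_\tau)/24$ |
| Anchor | $(E_1\setminus S_\tau^1)\cup S_\tau^2$ | $(4-z_\tau^2/2)/24$ |
| Filler | $E_2\setminus S_\tau^2$ | $(4-z_\tau+z_\tau^2/2)/24$ |

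In the profile for $((i,j),y)$, the anchors, the fillers, and the $i$th pair of selectors place their bids in all deals. The other selectors, and any unused bidders, have value zero. We make one change: if $\tau=2k+1$ and $\mathrm{bit}_j(k)=y$, then the anchors' bid in deal $\tau$ also requires one special item, and any special item will do.

The tokens ensure that at most one bidder per role obtains positive value. If all three roles are served, disjointness forces their bids to come from the same deal, and their welfare is exactly $1/2$. Otherwise their welfare is smaller. Total welfare is at most $\frac12+V<1$.

**Proof of (a).** Remove the payers and the special-item requirements. The resulting profile depends only on $i$. Fix a set of compatible bids in it with the largest weighted value under $w$, and call that value $G$. If the set contains an anchor bid from deal $2k+1$, put $h_w(i,j)=\mathrm{bit}_j(k)$. Otherwise put $h_w(i,j)=0$.

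Suppose that $h_w(i,j)\ne y$. In the actual profile, the setters can then obtain $G$ without special items, and they cannot obtain more with them. So every payer has utility $V/q$ and pays nothing, and profit is at most $1/2$. If instead $h_w(i,j)=y$, we use the welfare bound $\frac12+V$.

**Proof of (b).** Let $k_i\in\{0,\dots,M-1\}$ have binary digits $h(i,1),\dots,h(i,b)$, and put $\zeta_i=z_{2k_i+1}$. Give the $i$th selectors weight $(1+\zeta_i)\omega$, the anchors weight $2\omega$, the fillers weight $\omega$, and everyone else weight 1. We let $\omega$ increase to $\omega_0=M^2/(4q)$.

The choice of $q$ gives $\omega_0\le R/2$. It also gives $\omega_0>1/2$, because either $q=1$ or $q<M^2/R$. So the weights belong to $\mathcal W_R$ when $\omega$ is close to $\omega_0$.

In units of $\omega/24$, deal $\tau$ has weighted value
$$16+4\zeta_i+\tfrac12\zeta_i^2-\tfrac12(z_\tau-\zeta_i)^2\ \ge\ 15.5+4\zeta_i.$$
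Serving at most two roles gives at most $13+5\zeta_i$, which is smaller. Deal $2k_i+1$ is the best. The best alternative is an adjacent even deal, which needs no special item and is worse by
$$\gamma=\frac{\omega}{192M^2}=\frac{\omega}{\omega_0}\cdot\frac Vq<\frac Vq.$$
Displacing a payer is therefore never worthwhile, and the auction serves all payers and a full deal.

Removing a setter does not change $W$, since her twin can replace her. So each setter pays her value, and together they pay $1/2$. If $h(i,j)\ne y$, the best deal needs no special item and the payers pay nothing. If $h(i,j)=y$, removing any one payer frees a special item and enables the best deal. Each payer then pays $\gamma$, and their total payment $q\gamma$ tends to $V$. ∎

Balcan et al. [2017] asked whether submodular valuations lead to better bounds. For unrestricted bidder weights they do not. The next theorem also shows that it does not help to leave the class of AMAs, and it extends Theorem 6.1 to $3\le n\le6$ when $R\ge\epsilon^{-2}$.

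**Theorem 6.2.** *Let $n,m\ge3$, let $\epsilon,\delta$ be at most a small absolute constant, and let $R\in[\epsilon^{-2},\infty]$. Allow the learner to return any dominant-strategy truthful, individually rational mechanism, possibly randomized. To earn within $\epsilon$ of the optimum of $\mathcal W_R$ with probability $1-\delta$, it needs*
$$\Omega\big((n\min\{m,\log R\}+\log(1/\delta))/\epsilon^2\big)$$
*samples, even if all valuations are submodular.*

*Proof.* Let $b$ be the largest integer with $2b+1\le m$ and $96b4^b\le\sqrt R$. Then $b\ge1$ and $b=\Omega(\min\{m,\log R\})$. Put $M=2^b$, $\beta=\epsilon/(3b)$, and $\gamma=1/(128M^2)$.

We use $n-2$ selectors, one anchor, and one payer. The items are a set $E$ of size $2b$ and a special item $e$. Choose distinct $b$-element sets $S_0,\dots,S_{M-1}\subseteq E$, and put $z_k=\frac12+\frac{k}{2M}$.

**Valuations.** For a function $g$ on the $b$-element subsets of $E$, and for $S\subseteq E$, let
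$$F_g(S)=\begin{cases}b-g(S)&\text{if }|S|=b,\\ \min\{|S|,b\}&\text{otherwise.}\end{cases}$$
Set $g_1(S_k)=(1-z_k)/8$ and $g_2(E\setminus S_k)=z_k^2/16$. Both functions equal $1/8$ elsewhere. For $j\in[b]$, let $\pi_j(S)=2$ if $|S|<b$, let $\pi_j(E\setminus S_k)=1+\mathrm{bit}_j(k)$, and let $\pi_j(S)=1$ otherwise.

The profile for an example $((i,j),y)$, with $i\in[n-2]$, is as follows. Here $S$ denotes the part of a bidder's bundle that lies in $E$.

* Selector $i$ has value $\beta F_{g_1}(S)$. The other selectors have value zero.
* The anchor has value $\beta F_{g_2}(S)$, plus $\beta\gamma\pi_j(S)$ if she receives $e$.
* The payer bids $(1+y)/4$ on $e$.

These valuations are monotone and submodular. This is clear for the payer. For selector $i$ and the anchor, consider the marginal value of an item of $E$ in units of $\beta$, with or without $e$. It equals 1 when $|S|<b-1$, lies in $[\frac12,1]$ when $|S|=b-1$, lies in $[0,\frac12]$ when $|S|=b$, and is 0 afterward. Nonnegativity uses $g_2\ge1/64>\gamma$. The marginal value of $e$ is nonnegative and nonincreasing in $S$. The selector and the anchor have total value at most $3b\beta=\epsilon$.

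**Weights implement every classifier.** Given $h$, choose $k_i$ with binary digits $h(i,1),\dots,h(i,b)$, and put $\zeta_i=z_{k_i}$. Give the payer weight 1, the anchor weight $\omega$, and selector $i$ weight $\zeta_i\omega$. Let $\omega$ increase to $1/(4\beta\gamma)=96bM^2/\epsilon\le R$.

Measure the weighted value of an allocation of $E$ by its shortfall from $b(1+\zeta_i)$, in units of $\omega\beta$. The split $(S_k,E\setminus S_k)$ has shortfall
$$\frac{\zeta_i}8-\frac{\zeta_i^2}{16}+\frac{(z_k-\zeta_i)^2}{16},$$
which is at most $1/16$ for $k=k_i$. A balanced split that is not of this form has shortfall at least $3/16$. Giving either bidder fewer than $b$ items has shortfall at least $1/2$. So split $k_i$ beats every other allocation of $E$ by at least $1/(64M^2)=2\gamma$.

The choice of split changes the contribution of $e$ by at most $\gamma$ in these units. Hence split $k_i$ is chosen both with and without the payer. She faces the price $\omega\beta\gamma(1+h(i,j))$, which increases to $(1+h(i,j))/4$. Her payment tends to
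$$\big(y+\mathbf 1[h(i,j)=y]\big)/4.\tag{3}$$

**Every mechanism yields a classifier.** Fix $(i,j)$, which fixes all reports except the payer's. Let $\alpha$ be the probability that she receives $e$ when $y=0$. By individual rationality, she then pays at most $\alpha/4$ in expectation. By truthfulness, she pays at most $1/2-\alpha/4$ when $y=1$. These bounds equal the expectation of (3) for the randomized classifier that predicts 0 with probability $\alpha$.

The other bidders pay at most $\epsilon$ in total. So a mechanism within $\epsilon$ of the optimum of $\mathcal W_R$ yields a randomized classifier whose accuracy is within $8\epsilon$ of the best possible. Predicting its more likely label at each point at most doubles this excess error. Theorem 3.3 with $|X|=(n-2)b$ completes the proof. ∎

## 7 Conclusion

We determined the sample complexity of the lowest level of the affine maximizer hierarchy, where only the bidder weights are tuned. With at least three bidders, each weight contributes $\Theta(m)$ to the cost of uniform convergence. A seller who bounds the ratio of the weights and nudges toward VCG pays only $O(\log(sR))$ per weight, and no learner improves on the smaller of these two costs.

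For $3\le n\le6$, our matching lower bound for learning requires $R\ge\epsilon^{-2}$, and we leave smaller ratios open. Our lower bounds also use correlated bidders, so it is natural to ask whether the factor $nm$ persists under independence. Finally, Theorem 5.1 accepts any near-optimal solution of the empirical problem, but we do not give an efficient algorithm for finding one.
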